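# When the Kuratowski Inequalities Describe the Planar Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the graphs whose planar subgraph polytope is described by the bounds $0\le x_e\le 1$ and the Kuratowski inequalities alone. They are the graphs that contain no subdivision of any of 26 explicit graphs, none of which can be dropped from the list. Four of the 26 are the extended subdivisions of Jünger and Mutzel and of Hicks. It is also shown that whenever the Kuratowski inequalities suffice, a min–max theorem holds: for all nonnegative integer weights, the least weight of a planarizing set equals the largest size of a packing of Kuratowski subgraphs. These graphs can be recognized, and their maximum weight planar subgraphs found, in polynomial time.

**keywords:** planar subgraph polytope, Kuratowski inequalities, total dual integrality, excluded subdivisions

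## 1 Introduction

Methods for drawing a network or laying out a facility often begin by choosing a heavy planar subgraph of a weighted graph. Finding the heaviest one is NP-hard, even for graphs with no $K_5$ minor and for graphs with no $K_{3,3}$ minor [7]. The standard exact method is the branch-and-cut scheme of Jünger and Mutzel [11]. Its main constraints, the Kuratowski inequalities, require that every subdivision of $K_5$ or $K_{3,3}$ lose an edge.

Much of the polyhedral work on the problem adds to these constraints. Jünger and Mutzel found facets supported by a $K_5$ subdivision with one extra path. Hicks [10] found their counterparts for $K_{3,3}$, which completed the class of extended subdivisions, and related them to the set covering facets of Balas and Ng [1]. Further models and constraints were given by Chimani, Hedtke and Wiedera [3] and by Chimani and Wiedera [4].

Hicks's classification is the starting point of this paper. It shows that a path between subdivision nodes on two different legs of a Kuratowski subgraph always forces a new facet. We ask the converse: what must a graph contain if it needs any new facet at all? For bipartite subgraphs, the corresponding questions were answered by Guenin [9] for integrality and by Seymour [15] for integer packing. We know of no earlier characterization for planar subgraphs.

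We show that there are exactly 26 minimal graphs that need a new facet. In contrast with the bipartite case, integrality and integer packing turn out to be equivalent. Ten of the 26 graphs have no new facet of the form considered by Hicks.

The proof uses the structure theorem of Maharry and Robertson [13]. Some of our building blocks have appeared in other settings. Double wheels and triples of fans occur in Gubser's work on almost-planar graphs [8]. The halves from which we build the obstructions of connectivity two occur in the classification of 2-crossing-critical graphs [2].

Section 2 contains definitions and tools. Section 3 lists the 26 graphs and states the main theorem. Section 4 finds the structure of the 3-connected graphs that avoid them. Section 5 constructs the packings and completes the proof, and Section 6 gives conclusions.

## 2 Preliminaries and the Kuratowski Relaxation

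Graphs are finite and simple, except that parallel edges are allowed in Section 5.2. We write $G\vee H$ for the disjoint union of $G$ and $H$ together with all edges between them.

A *Kuratowski subgraph* is a subgraph that is a subdivision of $K_5$ or $K_{3,3}$. As in [10], the original nodes of a subdivision are its *base nodes*, the paths that replace edges are its *legs*, and the other nodes are *subdivision nodes*. An *extension* of a Kuratowski subgraph is a path that joins subdivision nodes of two different legs and is otherwise disjoint from the subgraph. A set of edges is *planarizing* if its deletion leaves a planar graph.

The planar subgraph polytope $P_{pl}(G)$ is the convex hull of the incidence vectors of the edge sets of planar subgraphs of $G$. It is contained in the *Kuratowski relaxation*
$$P_K(G)=\{x\in[0,1]^{E(G)} : x(E(K))\le |E(K)|-1\text{ for every Kuratowski subgraph }K\}.$$
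In the variables $y=\mathbf 1-x$, the Kuratowski inequalities read $y(E(K))\ge1$.

Let $w$ be a nonnegative integer weighting of the edges, where absent edges have weight zero. A *packing* is a list of subgraphs in which each edge $e$ occurs at most $w_e$ times. Let $\nu(G,w)$ be the largest size of a packing of Kuratowski subgraphs, or equivalently of nonplanar subgraphs. Let $\tau(G,w)$ be the least weight of a planarizing set. Clearly $\nu\le\tau$. We say that $G$ *packs* if equality holds for every $w$. This says that the system $y\ge0$, $y(E(K))\ge 1$ is totally dual integral.

A *separation* of order $k$ is a pair of edge-disjoint subgraphs with union $G$ and $k$ common nodes. A 3-connected graph on at least five nodes is *internally 4-connected* if every separation of order three has a side with at most three edges. In such a graph no node of degree three lies in a triangle. The graph $V_8$ is the 8-cycle with its four long diagonals.

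**Theorem 1 (Maharry and Robertson [13])** *Let $R$ be an internally 4-connected nonplanar graph with at least eight nodes and no $V_8$ minor. Then $R$ is the line graph of $K_{3,3}$, or deleting some two nodes leaves a cycle, or some four nodes meet every edge.*

The next lemma is known; see Širáň [16] and [6, Lemma 6].

**Lemma 1** *Let $K$ be a Kuratowski subgraph, and let $P$ be a path that meets $K$ exactly in its two ends. Unless these ends are base nodes on the same side of a $K_{3,3}$ subdivision, some Kuratowski subgraph of $K\cup P$ contains $P$.*

**Proof:** If the ends lie on one leg, reroute that leg along $P$. Otherwise one end $p$ is a subdivision node of a leg $ab$, and the other end $q$ is not on this leg. By contracting part of a leg if necessary, move $q$ to a base node $q'\notin\{a,b\}$. One of $a,b$, say $b$, is joined to $q'$ by a leg. Move $p$ to $b$ in the same way.

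Now $P$ is parallel to that leg, so $K\cup P$ remains nonplanar after the deletion of some edge of $K$. Any Kuratowski subgraph of the remainder contains $P$. ∎

**Lemma 2** *Let $v_0v_1\dots v_m$ be a path, and let $s,t$ be two further nodes. Consider a packing of paths of the form $v_0\dots v_js$ and a packing of paths of the form $v_0\dots v_jt$, each listed by decreasing length. The unions of their $i$th members, $i=1,2,\dots$, form a packing. (A missing member is taken to be empty.)*

**Proof:** An edge $v_{j-1}v_j$ is used by an initial segment of each list. Its load in the unions is therefore the larger of its two original loads. Every other edge is used by only one list. ∎

## 3 The Excluded Subdivisions

Let $\mathcal F$ consist of the following eleven 3-connected graphs and fifteen sums.

- **The extended $K_{3,3}$ subdivisions.** An extension between disjoint legs gives $V_8$. An extension between adjacent legs gives a graph $T$. It consists of a triangle $t_1t_2t_3$, edges $t_ia_i$, and two nodes $b,b'$ adjacent to $a_1,a_2,a_3$. We denote this copy by $T(t_1,t_2,t_3;\,a_1,a_2,a_3;\,b,b')$.
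- **The extended $K_5$ subdivisions.** In $K_5$ on $\{1,\dots,5\}$, subdivide $12$ by $s$ and another edge by $t$, and add $st$. The result is $K_5^a$ if the other edge is $13$, and $K_5^d$ if it is $34$. The latter is also $K_{3,3}$, with sides $\{a_i\}$ and $\{b_i\}$, plus a node $c$ adjacent to $a_1,a_2,b_1,b_2$.
- **The graphs $K_{3,4}$ and $K_{3,4}'$.** The second consists of the tree with edges $pq,pr_1,pr_2,qr_3,qr_4$ and two nodes $u,v$ adjacent to all the $r_i$.
- **Two graphs built from the cube.** Present the cube as a hexagon $c_1\dots c_6$, with $u$ adjacent to the odd nodes and $v$ to the even nodes. Adding $uv$ gives $Q_1$, which is $K_{4,4}$ minus three disjoint edges. Adding instead a node $u'$ adjacent to $c_1,c_3,c_5$ gives $Q_2$.
- **The graphs $K_6-e$, $K_2\vee C_5$ and $\overline{C_7}$.** We present the last as a 7-cycle with the seven chords between nodes at distance three.

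To define the sums, we use three *halves*, each with two *poles*. The halves $H_1=K_{3,3}-e$ and $H_2=K_5-e$ have the ends of $e$ as poles. The half $H_3=K_{3,3}$ has two nodes on the same side as poles.

Take two disjoint halves, not both $H_3$, and match the poles of one with those of the other. Either identify each matched pair or join it by an edge. The result is a *sum*. There are five choices of halves and three choices for the number of joining edges, which gives fifteen graphs.

Call a graph *$\mathcal F$-free* if it contains no subdivision of a member of $\mathcal F$.

**Theorem 2** *The following are equivalent for a graph $G$:*

*(a) $P_{pl}(G)=P_K(G)$;*

*(b) $G$ packs;*

*(c) $G$ is $\mathcal F$-free.*

*Moreover, no member of $\mathcal F$ contains a subdivision of another.*

The proof is completed in Section 5.2.

### 3.1 Fractional points

The set systems used below are familiar nonideal ones [5, 12].

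**Lemma 3** *If $G$ is not $\mathcal F$-free, then $P_{pl}(G)\ne P_K(G)$.*

**Proof:** For each member of $\mathcal F$, we give a vector $y$ that satisfies the Kuratowski inequalities and is supported on a set $Z$, but is not a convex combination of planarizing subsets of $Z$. To transfer $y$ to $G$, place each value on one edge of the corresponding leg. Put $0$ on the rest of the subdivision and $1$ outside it. Then $\mathbf 1-y\in P_K(G)\setminus P_{pl}(G)$.

Suppose that $Z=\{z,p_1,\dots,p_d\}$ with $d\ge2$, and that its minimal planarizing subsets are the pairs $\{z,p_i\}$ and the set $\{p_1,\dots,p_d\}$. Every Kuratowski subgraph then contains either all the $p_i$, or $z$ and some $p_i$. Thus $y_z=1-1/d$, $y_{p_i}=1/d$ is feasible. It violates $(d-1)y_z+\sum_i y_{p_i}\ge d$, which holds for all planarizing subsets of $Z$.

For $d=2$ we need three edges, any two of which are planarizing while no single one is. The table gives such edges in nine cases.

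| Graph | The three edges |
|---|---|
| $V_8$ | three long diagonals |
| $T$ | the triangle |
| $K_5^a$ | $1s,\ 1t,\ st$ |
| $K_5^d$ | $st,\ 13,\ 24$ |
| $K_{3,4}$, $K'_{3,4}$ | three edges at a node of degree four |
| $Q_1$, $Q_2$ | $vc_2,\ vc_4,\ vc_6$ |
| $K_6-e$ | a three-edge path between the ends of $e$ |

In a sum, order the halves so that the second is not $H_3$. Let $z$ be an edge of the second half, and let $p_1,\dots,p_d$ be the edges of the first half at one pole. Each half becomes nonplanar when its poles are joined, and planar again when any one of its own edges is then deleted. Hence every pair $\{z,p_i\}$ is planarizing. So is $\{p_1,\dots,p_d\}$, since the second half is planar. Deleting only $z$, or all but one of the $p_i$, leaves one half intact and a path between its poles through the other. So $Z$ has the required form.

In $K_2\vee C_5$, let $Z$ be the five edges from one node of $K_2$ to the cycle. Every Kuratowski subgraph uses at least two of them, and keeping any three leaves a $K_5$ subdivision. Take $y=1/2$ on $Z$. Then $y(Z)<3$, whereas planarizing subsets of $Z$ have at least three edges.

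In $\overline{C_7}$, let $Z$ be the seven chords. Every Kuratowski subgraph uses at least three of them. The chords themselves form a 7-cycle, so any five include three disjoint ones. These cross pairwise and give a $K_{3,3}$ subdivision. Take $y=1/3$ on $Z$. Again $y(Z)<3$, whereas planarizing subsets of $Z$ have at least three edges. ∎

### 3.2 Minors and subdivisions

Seven members of the list can be treated as excluded minors. Put
$$\mathcal F_0=\{V_8,\ T,\ K_5^d,\ K_{3,4},\ K'_{3,4},\ Q_1,\ Q_2\}.$$

**Lemma 4** *An $\mathcal F$-free graph has no minor in $\mathcal F_0$.*

**Proof:** The members of $\mathcal F_0$ have maximum degree at most four. If $G/e$ contains a subdivision of such a graph $F$, then $G$ contains a subdivision of $F$ or of a *split* of $F$. A split replaces a node of degree four by two adjacent nodes, each of which receives two of its neighbors. By induction on the number of contractions, it suffices to show that every split contains a subdivision of a member of $\mathcal F_0$. In particular, it suffices to find an extension of a $K_{3,3}$ subdivision. The cases below are listed up to symmetry.

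*The graph $K_{3,4}$.* Its only split is $K'_{3,4}$.

*The graph $K'_{3,4}$.* Split $u$, and let $u''$ be the new node adjacent to $r_4$. Deleting $r_4$ leaves a $K_{3,3}$ subdivision, and $qr_4u''$ is an extension of it.

*The graph $K_5^d$.* If $a_1$ is split, the new node adjacent to $c$ subdivides a leg of the $K_{3,3}$. Rerouting the leg $a_2b_1$ through $c$ produces an extension. If $c$ is split as $a_1b_1\mid a_2b_2$, reroute those two legs through the new nodes; the new edge is an extension. The split $a_1a_2\mid b_1b_2$ is $K_{4,4}$ minus two disjoint edges, which contains $Q_1$.

*The graph $Q_1$.* Split $u$ into $s$, adjacent to $v,c_1$, and $t$, adjacent to $c_3,c_5$. There is a $K_{3,3}$ subdivision with sides $\{t,c_2,c_4\}$ and $\{v,c_3,c_5\}$, whose long legs are $tsv$ and $c_2c_1c_6c_5$. The edge $sc_1$ is an extension.

*The graph $Q_2$.* Split $c_1$ into $s$ and $t$. If $s$ receives $u,u'$, use the sides $\{s,c_3,c_5\}$ and $\{u,u',t\}$, with extension $c_2vc_6$. If $s$ receives $u,c_2$, use the sides $\{s,c_3,c_5\}$ and $\{u,u',v\}$, with extension $tc_6$. ∎

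## 4 The 3-Connected Graphs

We first define four types of graphs.

A *double fan* on three *terminals* is a path, disjoint from the terminals, with a chosen *root* node and with edges to the terminals. For some numbering $1,2,3$ of the terminals, the nodes before the root may be joined only to $1,2$, and the nodes after it only to $1,3$. The root may be joined to all three. A double fan can be drawn inside a triangle on its terminals.

A *tail at $r$ over $\{s,t\}$* is a possibly empty path $x_1\dots x_m$ together with the edge $rx_1$. Its nodes have no further neighbors except $s$ and $t$.

- **Type A.** There are three terminals, with any edges among them, and three disjoint double fans on them.
- **Type B.** There are two adjacent *hubs* $u,v$ and a cycle, the *rim*. Four distinct nodes $c_1,\dots,c_4$ divide the rim into paths $A_i$ from $c_i$ to $c_{i+1}$, with indices modulo four. Every other edge is a *spoke of some $A_i$*: it joins a node of $A_i$ to $u$ if $i$ is odd, and to $v$ if $i$ is even.
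- **Type C.** There is a set $S=\{1,\dots,5\}$ with any edges inside it, a tail at $3$ over $\{1,2\}$, and a tail at $3$ over $\{4,5\}$.
- **Type D.** There is a set $S=\{1,\dots,5\}$ with any edges inside it other than $34$, and there are tails at $3$ and at $4$, both over $\{1,2\}$. In addition there is a path from $3$ to $4$, the *bar*, which may be a single edge. Its inner nodes are new and have no further neighbor except $5$.

Types C and D must also satisfy the following condition.

(∗) If the graph contains a $K_5$ subdivision with base nodes $S$, then for each tail $x_1\dots x_m$ at $r$ over $\{s,t\}$ with $m\ge2$, one of $s,t$ is adjacent to none of $r,x_1,\dots,x_{m-1}$.

**Theorem 3** *Every 3-connected, nonplanar, $\mathcal F$-free graph is of type A, B, C or D.*

For the rest of this section, $G$ is such a graph. We use Lemma 4 without further mention. We also use the fact that a 4-cycle joined to a disjoint $K_4$ by a perfect matching contains $V_8$.

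### 4.1 Components behind a 3-cut

Let $D$ be a component of $G\setminus X$, where $|X|=3$. We call the nodes of $X$ its terminals. A terminal is *single* if it has exactly one neighbor in $D$.

**Lemma 5** *Suppose that $G$ has as a minor the graph formed by $D$, its edges to $X$, and two new nodes adjacent to all of $X$. Then the following hold.*

*(i) $D$ is a double fan on $X$.*

*(ii) The neighbor of a single terminal is an end of the path $D$. If $D$ has more than one node, two single terminals attach at opposite ends.*

*(iii) If a terminal is not single, then $D$ can be contracted to an edge $x_1x_2$ so that this terminal is adjacent to both ends, and the other two terminals are adjacent to $x_1$ and $x_2$ respectively.*

**Proof:** A cycle in $D$ would have three disjoint paths to $X$, giving a $T$ minor. So $D$ is a tree. We may assume that it has at least two nodes. Each leaf is then adjacent to at least two terminals. Write $X=\{1,2,3\}$. We have the following, for any numbering.

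(†) If two leaves are both adjacent to $1$ and $2$, then $3$ has no neighbor in the rest of $D$.

Indeed, contracting the rest of $D$ into $3$ would give $K_{3,4}$.

Suppose that $D$ has three leaves, and assign to each a pair of terminals adjacent to it. If the pairs are distinct, contracting the rest of $D$ gives $Q_2$. So two of the leaves, $r$ and $r'$, have the pair $\{1,2\}$, say. By (†), all neighbors of $3$ in $D$ are among $r,r'$, and we may assume that $r$ is one. The third leaf is then adjacent to $1$ and $2$. Together with $r'$ it contradicts (†).

Thus $D$ is a path. By (†), every terminal is adjacent to at least one of its ends. This and the degree bound give (ii).

Choose as root the first node at which an initial segment of the path has neighbors at all three terminals. The part before the root misses a terminal. So does the part after it, as otherwise there is a $K_{3,4}$ minor. If both parts are nonempty, they miss different terminals, because they contain the two ends. This gives (i).

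For (iii), each end of the path is adjacent to one of the other two terminals, and each of those terminals is adjacent to an end. They can therefore be matched to the two ends. Cut the path between two neighbors of the given terminal, and contract both parts. ∎

If deleting some three nodes of $G$ leaves at least three components, then it leaves exactly three, since there is no $K_{3,4}$ minor. Lemma 5 then shows that $G$ is of type A. From now on we assume that no three nodes leave three or more components.

### 4.2 The core

For $S\subseteq V(G)$, call the components of $G\setminus S$ *pieces*. Let $R$ be obtained from $G[S]$ by making the neighborhood of each piece a clique. Call $S$ a *core* if

- each piece has exactly three neighbors, which form its *triangle*;
- $R$ is nonplanar; and
- $R$ is a minor of $G$ in such a way that each $s\in S$ belongs to the connected set contracted to $s$.

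The set $V(G)$ is a core. Fix a smallest core $S$.

An edge of $R$ that is not in $G$ is produced by contractions in a piece whose triangle contains that edge. Omitting the contractions in selected pieces gives the following rule.

(M) Choose any set of pieces. The subgraph of $G$ induced by $S$ and these pieces, together with all edges of $R$ that lie in none of their triangles, is a minor of $G$.

When we apply (M), a chosen piece is contracted to one node, named $x$, $y$ or $z$, unless stated otherwise.

**Lemma 6** *$R$ is internally 4-connected, and deleting three nodes of $R$ leaves at most two components.*

**Proof:** Pieces attach to cliques of $R$, so nodes separated in $R$ are separated by the same set in $G$. This gives 3-connectivity and the second assertion.

Suppose that $(R_1,R_2)$ is a separation on three nodes $X$, with at least four edges on each side. Each $R_i\setminus X$ is nonempty, and hence connected. Let $R_i^+$ be $R_i$ with $X$ made into a triangle. If both were planar, the triangle would bound a face in each, and $R$ would be planar. So we may assume that $R_1^+$ is nonplanar.

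The graph $R_2$ is connected and has at most three nodes of degree less than three. A tree with this property has at most three edges, so $R_2$ contains a cycle. Three disjoint paths, possibly trivial, join this cycle to $X$ within $R_2$. They allow the cycle to be contracted to a triangle on $X$. Thus $V(R_1)$ is a smaller core, with associated graph $R_1^+$. This is a contradiction. ∎

**Lemma 7** *$R$ is $K_5$ or $K_2\vee C_4$.*

**Proof:** The graph $R$ has no minor in $\mathcal F_0$. If $|S|=5$, then $R=K_5$.

*Case 1: $|S|\ge8$.* We go through the outcomes of Theorem 1. Label the line graph of $K_{3,3}$ by pairs $ij$, adjacent when they agree in one coordinate. It contains $T(21,22,23;\,11,32,13;\,12,31)$, with the edge from $31$ to $13$ subdivided by $33$.

Suppose that $R\setminus\{u,v\}$ is a cycle. Nonplanarity forces the edge $uv$. No node of degree three lies in a triangle, so the nodes of the cycle are either all adjacent to both $u$ and $v$, or adjacent to them alternately. Either way there is a $Q_1$ minor.

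Suppose that a set $X$ of four nodes meets every edge. Each other node misses at most one node of $X$. By Lemma 6, no two miss the same one. If some node outside $X$ misses none, then $R$ contains $Q_1$. Otherwise $X$ is independent and $R$ is the cube, which is planar. So this case is impossible.

*Case 2: $|S|=7$.* Suppose that a node $b_3$ has degree three. Its neighbors $a_1,a_2,a_3$ are independent. Since $R$ has no $K_{3,4}$, one of them, say $a_3$, has degree three. Its neighbors $b_1,b_2,b_3$ are also independent.

By symmetry, the seventh node $c$ is adjacent to $a_1,a_2,b_1$, and $b_1$ is adjacent to $a_1$. The nodes of the triangle $ca_1b_1$ have degree at least four, which forces $cb_2$, $a_1b_2$ and $a_2b_1$. The triangle $ca_2b_1$ then forces $a_2b_2$. Thus $R=K_5^d$, a contradiction.

The complement of $R$ therefore has maximum degree at most two. If it is acyclic, then $R$ contains $K_5^d$, whose complement has the Hamilton path $a_1a_2a_3cb_3b_2b_1$. If it has a cycle of length three or four, then $R$ contains $K_{3,4}$. Cycles of length five, six and seven give $R=K_2\vee C_5$, $R=K_1\vee\Pi$ and $R=\overline{C_7}$ respectively. Here $\Pi$ is the prism, with triangles $p_1p_2p_3$ and $q_1q_2q_3$ and edges $p_iq_i$.

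*Case 3: $|S|=6$.* By Lemma 6, $R$ has no three independent nodes, and so it has no node of degree three. Its complement is a matching, which is not perfect since the octahedron is planar. Thus $R$ is $K_2\vee C_4$, $K_6-e$ or $K_6$.

Five graphs remain to be excluded, and each contains a member of $\mathcal F$. For $K_1\vee\Pi$ this member is $K_5^a$: the base nodes are the apex and $p_1,q_1,q_2,q_3$, and the extension is $p_2p_3$. Hence $G\ne R$, and there is a piece. By (M), replacing the edges of some triangle of $R$ by a new node adjacent to its corners gives a minor of $G$. Up to symmetry, the possibilities are as follows.

| $R$ | Triangle | Minor obtained |
|---|---|---|
| $K_6$ | any | $K_{3,4}$ |
| $K_6-e$ | avoids the ends of $e$ | $K_{3,4}$ |
| $K_6-e$ | contains an end of $e$ | $K_5^d$ |
| $K_2\vee C_5$ | contains one node of $K_2$ | $Q_1$ |
| $K_2\vee C_5$ | contains both nodes of $K_2$ | $K_5^d$ |
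| $K_1\vee\Pi$ | $p_1p_2p_3$ | $T$ |
| $K_1\vee\Pi$ | the apex and $p_1,p_2$ | $V_8$ |
| $\overline{C_7}$ | one cycle edge and two chords | $V_8$ |

In the seventh row, the 4-cycle $xp_1p_3p_2$ is matched to the $K_4$ on the remaining nodes. In the last row, $x$ subdivides the cycle edge, and all four long diagonals of the resulting 8-cycle are present. Every row is a contradiction. ∎

### 4.3 Proof of Theorem 3

**The case $R=K_2\vee C_4$.** Let $u,v$ be the nodes of $K_2$, and let $c_1c_2c_3c_4$ be the cycle.

A piece $x$ on $uvc_1$ gives $K_5^d$, with base nodes $u,v,c_2,c_3,c_4$ and extension $xc_1$. So the triangle of every piece consists of a hub and a cycle edge. For the triangle $uc_1c_2$, the node $v$ and the contracted edge $c_3c_4$ are both adjacent to all three corners. Hence Lemma 5 applies to every piece, and two pieces on one triangle would give $K_{3,4}$.

Let $x$ be a piece on $uc_1c_2$. Up to symmetry, three positions for a second piece $y$ are excluded.

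- On $vc_1c_2$, the 4-cycle $xc_1yc_2$ is matched to the $K_4$ on $u,c_4,v,c_3$.
- On $uc_2c_3$, the hubs and the hexagon $c_1xc_2yc_3c_4$ give $Q_1$.
- On $vc_3c_4$, the hubs and the hexagon $c_1xc_2c_3yc_4$ give $Q_1$.

After naming the hubs suitably, a piece at $c_ic_{i+1}$ therefore uses $u$ for odd $i$ and $v$ for even $i$.

Consider a piece on $uc_1c_2$. If $c_1$ is not single, Lemma 5(iii) gives $T(c_1,x_1,x_2;\,c_4,u,c_2;\,v,c_3)$. So $c_1$ is single, and likewise $c_2$. The piece is thus the interior of a path from $c_1$ to $c_2$, with further edges only to $u$.

It remains to show that $c_1c_2$ is then not an edge of $G$. Suppose that it is. A second piece $y$ on $vc_2c_3$ gives $T(x,c_1,c_2;\,u,c_4,y;\,v,c_3)$, and the triangle $vc_4c_1$ is symmetric. A second piece on $uc_3c_4$ gives $T(x,c_1,c_2;\,u,c_4,c_3;\,v,y)$.

If there is no second piece, all edges of $R$ outside $uc_1c_2$ belong to $G$. There is then a $K_5$ subdivision on $c_1,u,v,c_3,c_4$, with the leg $c_1u$ passing through the piece and the leg $c_1c_3$ through $c_2$. The rest of the path through the piece is an extension. This is a subdivision of $K_5^a$, a contradiction. Hence $G$ is of type B.

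**The case $R=K_5$.** Again Lemma 5 applies to every piece, and each triangle carries at most one piece. Let $\Gamma$ be the graph on $S=\{1,\dots,5\}$ whose edges are the complements of the triangles of the pieces.

- $\Gamma$ has no triangle, since pieces $x,y,z$ on $123,124,125$ give $T(3,4,5;\,x,y,z;\,1,2)$.
- $\Gamma$ has no node of degree three or more, since pieces on $123,124,134$, together with the edges at $5$, give $Q_1$.
- $\Gamma$ has no three-edge path. Pieces $x,y,z$ on $345,145,125$ give a $K_{3,3}$ subdivision with sides $\{x,1,2\}$ and $\{z,3,4\}$, long legs $x5z$ and $1y4$, and extension $5y$.

We may therefore assume that the triangles of the pieces are among $123$, $124$ and $345$.

Consider a piece on $123$, and suppose that $3$ is not single. A piece $y$ on $124$ gives $T(3,x_1,x_2;\,4,1,2;\,y,5)$. A piece $z$ on $345$ gives $T(3,x_1,x_2;\,z,1,2;\,4,5)$. By symmetry we obtain two rules for any two pieces. If their triangles share an edge, the third terminal of each is single. If they share just one node, that node is single for both.

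Two pieces whose triangles share just one node thus have the form required by type C. Pieces on $123$ and $124$ are tails at $3$ and $4$ over $\{1,2\}$. If there is no third piece, the edge $34$ belongs to $G$ and serves as the bar. A third piece $z$ has $3$ and $4$ single, so it forms a bar. In that case $34\notin E(G)$, since otherwise we have $T(3,4,z;\,x,y,5;\,1,2)$. This is the form required by type D.

If there is no piece, then $G=K_5$ is of type C. If there is just one piece and it has a single terminal, then $G$ has the form required by type C, with one tail empty. Suppose instead that the only piece has no single terminal, and number its terminals as in the definition of a double fan. Both sides of the root are nonempty. The two ends give paths from $1$ to $2$ and from $1$ to $3$. Second neighbors of $2$ and $3$ give a path from $2$ to $3$ that avoids the ends. With the seven other edges of $R$, which belong to $G$, these paths form a $K_5$ subdivision. The piece contains an extension between adjacent legs, so we have a subdivision of $K_5^a$, a contradiction.

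Finally we check (∗). Suppose that $G$ has a $K_5$ subdivision with base nodes $S$. Consider a tail $x_1\dots x_m$ with $m\ge2$, say at $3$ over $\{1,2\}$. Its last node is adjacent to $1$ and $2$. No other piece can contain the leg $13$ or $23$, and at most one of these legs uses $3x_1$. So one of them, say $13$, is an edge.

If $2$ were adjacent to some $x_i$ with $i<m$, we could replace the legs $12$ and $23$ by $1x_m2$ and $3x_1\dots x_i2$. The extension $x_i\dots x_m$ would give a subdivision of $K_5^a$. So there is no such $i$, and $x_1$ is adjacent to $1$. The same argument with $1$ and $2$ exchanged shows that $23$ is not an edge. This proves (∗) and Theorem 3. ∎

## 5 The Packing Algorithm

### 5.1 The four types

**Theorem 4** *Every graph of type A, B, C or D packs.*

**Proof:** For each type we give a list of planarizing sets. We let $k$ be the least weight in the list and construct a packing of $k$ nonplanar subgraphs.

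**Type A.** For each double fan and each terminal, list a lightest set that meets all paths within the fan from its root to that terminal. Once such a set is deleted, every remaining subpath of that fan is adjacent to at most two terminals. It can be drawn alongside an edge of a triangle on the terminals. The other two fans are drawn inside and outside the triangle. So the listed sets are planarizing.

In each fan, Menger's theorem gives a packing of $k$ paths from the root to each terminal. Combine the paths to $1$ that run backward from the root with the longest paths to $2$, as in Lemma 2. Combine the other paths to $1$ with the longest paths to $3$. Complete each union with an unused path to its missing terminal. This packs $k$ connected subgraphs of the fan, each with edges to all three terminals. Taking one from each fan gives a $K_{3,3}$ minor.

**Type B.** Let $l_i$ and $r_i$ be the weights of the spokes of $A_i$ at $c_i$ and $c_{i+1}$. Let $W_i$ be the total weight of its other spokes. For a string $A_i,\dots,A_j$ of one to four consecutive paths, put
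$$\sigma(i,j)=l_i+W_i+\dots+W_j+r_j .$$
List each rim edge, the edge $uv$, and the set of spokes counted by $\sigma(i,j)$ for each string of at most three paths. The first two kinds are clearly planarizing. After a set of the last kind is deleted, the spokes at $u$ and those at $v$ end on two internally disjoint paths of the rim. Both hubs can then be drawn outside the rim, so this set is also planarizing.

Every subgraph in our packing will contain the rim and $uv$. Adding one spoke of each $A_i$, with four distinct ends on the rim, gives a $K_{3,3}$ subdivision.

Suppose first that $\sigma\ge k$ also holds for the strings of four paths. Form a network with arcs of capacity $k$ from a source to each $A_i$, and from each rim node to a sink. Represent each spoke of $A_i$ by an arc from $A_i$ to its rim node, with its weight as capacity. A flow of value $4k$ exists provided that, for every set $I$ of the paths $A_i$ and every set $N$ of rim nodes, the spokes of $I$ that avoid $N$ weigh at least $k(|I|-|N|)$.

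To check this, we may assume $|N|\le3$. Divide $I$ into strings by joining consecutive paths when their common end is in $N$. A string of $j$ paths contains at least $j-1$ nodes of $N$, and no node of $N$ belongs to two strings. So at least $|I|-|N|$ strings meet $N$ only at their joints. Each of them contributes at least $k$.

An integer flow of value $4k$ is a bipartite multigraph of maximum degree $k$ in which each $A_i$ has degree $k$. By König's theorem it splits into $k$ matchings, each covering all four $A_i$. These give the packing.

Suppose next that some string of four paths fails, say $\delta=k-\sigma(1,4)>0$. We name spokes by their weight symbols, and take the following spoke sets:

- $l_1$ copies of $\{l_1,l_2,l_3,l_4\}$;
- for each $i$, a total of $W_i$ sets, each consisting of $r_1,\dots,r_{i-1}$, an inner spoke of $A_i$, and $l_{i+1},\dots,l_4$, with each inner spoke used as often as its weight;
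- $r_4$ copies of $\{r_1,r_2,r_3,r_4\}$;
- $\delta$ copies of $\{r_1,l_2,r_2,l_3,r_3,l_4\}$.

The last kind gives a $K_5$ subdivision, and there are $k$ sets in all. For $j\le3$, the load on the spoke $r_j$ is $k-l_1-W_1-\dots-W_j$. This is at most $r_j$, because $\sigma(1,j)\ge k$. For $j\ge2$, the load on $l_j$ is $k-W_j-\dots-W_4-r_4$. This is at most $l_j$, because $\sigma(j,4)\ge k$.

**Types C and D.** Regard each tail, and the interior of the bar, as a piece on its triple in $S$. Each nonempty piece is a double fan. In a subgraph $J$, an *$ij$-link* is a path between $i,j\in S$ with no inner node in $S$. A *tripod* is a connected subgraph of a piece with edges to all three nodes of its triple. We need two facts.

(P) If $J$ has no $ij$-link and no tripod on $S\setminus\{i,j\}$, then $J$ is planar.

Indeed, every triple containing exactly one of $i,j$ is a face of $K_5-ij$, and its piece can be drawn there. Each subpath of another piece in $J$ is adjacent to at most two nodes of $S$, and not to both $i$ and $j$. It can be drawn alongside an edge.

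(N) If $J$ has a tripod on a triple, and has all six links between that triple and the other two nodes of $S$, then $J$ is nonplanar. It is also nonplanar if it has all ten links.

For the first assertion, any other piece contains at most two of the six links, and these have a common end. Contracting their interiors into that end gives a $K_{3,3}$ minor. For the second assertion, either there is a tripod, or the ten links are internally disjoint.

Our list contains, for each pair $ij$, a lightest set that destroys all $ij$-links and all tripods on $S\setminus\{i,j\}$. If there is no $K_5$ subdivision with base nodes $S$, it also contains a lightest set that destroys all tripods. Some link is missing after this set is deleted, so (P) applies. For type D, the list also contains the set of edges at $5$ other than $15$ and $25$. This is planarizing because the join of $K_2$ and a path is planar.

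Consider a tail, say at $3$ over $\{1,2\}$. Let $f_j$ be the least weight of a set that meets all $3j$-links through the tail, and put $\alpha=\min(f_1,f_2)$. Every tripod in the tail uses $3x_1$, so $\alpha$ is the cost of destroying these tripods.

The triples $245$ and $145$ carry no piece, so $f_j+w_{3j}\ge k$ for $j=1,2$. Apply Menger's theorem and Lemma 2, using the edge $3j$ only after the paths through the tail are exhausted. We obtain a packing of $k$ subgraphs, each with a $13$-link and a $23$-link. Of these, $\min(\alpha,k)$ contain a tripod. Call them the *units* of the tail.

*Claim.* Suppose that $\alpha<k$ and that there is a $K_5$ subdivision with base nodes $S$. Then for some $\gamma\ge0$, the units can be packed together with $\gamma$ further $12$-links through the tail, and some set of weight $\alpha+\gamma$ meets all $12$-links through the tail.

For an empty tail take $\gamma=0$. For a tail with one node $x_1$, take $\gamma=\min(w_{1x_1},w_{2x_1})-\alpha$. If $\gamma>0$, then $f_1=f_2=w_{3x_1}=\alpha$, so the units use each edge at $x_1$ only $\alpha$ times.

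For a longer tail, (∗) lets us assume that $2$ is adjacent to none of $3,x_1,\dots,x_{m-1}$. Then $f_2\ge k$, so every edge of $3x_1\dots x_m$ has weight at least $k$. Hence $\alpha=f_1$ is the total weight of the edges from $1$ to the tail, and we take $\gamma=0$. This proves the claim.

Let $\beta$ and $\gamma'$ be the corresponding numbers for the second tail. Each of our $k$ subgraphs receives one unit from each tail. We are free to pair the units in any way.

For type C, the edges $14,15,24,25$ have weight at least $k$, and we put them in every subgraph. If $\alpha+\beta\ge k$, pair the units so that every subgraph has a tripod, and apply (N).

Otherwise the definition of $k$ shows that there is a $K_5$ subdivision with base nodes $S$. The listed sets for the pairs $12$ and $45$ give
$$\gamma+w_{12}\ge k-\alpha-\beta,\qquad \gamma'+w_{45}\ge k-\alpha-\beta .$$
Give tripods to $\alpha+\beta$ of the subgraphs. Give a $12$-link and a $45$-link to each of the others. All are nonplanar by (N).

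For type D, the edges $15$, $25$ and those of the bar have weight at least $k$, and we put them in every subgraph. Let $\zeta$ be the total weight of the edges from $5$ to inner nodes of the bar. Adding any one such edge makes a subgraph nonplanar. This deals with $\min(\zeta,k)$ subgraphs, so assume that $n=k-\zeta>0$ remain.

Put $p=w_{35}$ and $q=w_{45}$. The list gives
$$n\le p+q,\qquad n\le\alpha+q,\qquad n\le p+\beta .$$
By (N), a remaining subgraph becomes nonplanar if it receives any one of the following:

1. a tripod on $123$ and the edge $35$;
2. a tripod on $124$ and the edge $45$;
3. a $12$-link and both edges $35$ and $45$.

The first two options supply up to $\min(\alpha,p)+\min(\beta,q)$ subgraphs. This is at least $n$ unless $\alpha+\beta<n$.

In that last case there is a $K_5$ subdivision with base nodes $S$, and the listed set for the pair $12$ gives $\gamma+\gamma'+w_{12}\ge n-\alpha-\beta$. Use the three options $\alpha$, $\beta$ and $n-\alpha-\beta$ times. The loads on $35$ and $45$ are $n-\beta\le p$ and $n-\alpha\le q$. ∎

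### 5.2 Proof of Theorem 2

Lemma 3 shows that (a) implies (c).

Suppose that $G$ packs, and let $w\ge0$ be integral. Summing the Kuratowski inequalities of an optimal packing gives $w^Ty\ge\tau(G,w)$ whenever $\mathbf 1-y\in P_K(G)$. So $w^Tx$ has the same maximum on the two polytopes. Both are closed downward within the nonnegative orthant, so they are equal. Thus (b) implies (a).

We prove that (c) implies (b) by induction on the number of edges, allowing parallel edges. Both $\tau$ and $\nu$ are additive over blocks, so assume that $G$ is 2-connected and nonplanar. If it is simple and 3-connected, Theorems 3 and 4 apply.

Otherwise $G$ has a separation $(G_1,G_2)$ on two nodes $s,t$, with at least two edges on each side. Let $G_i^+$ be $G_i$ with a new edge $e_i=st$. The graph $G$ contains a subdivision of $G_i^+$, so $G_i^+$ and $G_i$ pack by induction.

*Case 1: one of the two graphs, say $G_2^+$, is planar.* Give $e_1$ the weight of a minimum $s$–$t$ cut in $G_2$. A planarizing set of $G_1^+$ gives one of $G$ with the same weight, on replacing $e_1$ by this cut. A packing in $G_1^+$ gives one in $G$, on replacing the occurrences of $e_1$ by a packing of $s$–$t$ paths in $G_2$. So $G$ packs.

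*Case 2: both are nonplanar.* If $e_i$ lies in a Kuratowski subgraph of $G_i^+$, then $G_i$ contains a subdivision of $H_1$ or $H_2$, with disjoint and possibly trivial paths from its poles to $s$ and $t$. If it does not, choose a Kuratowski subgraph $K$ of $G_i$. By 2-connectivity, $e_i$ lies on a path that meets $K$ exactly in its ends. Lemma 1 then gives the same conclusion with the half $H_3$.

Since $G$ contains no subdivision of a sum, neither $e_i$ lies in a Kuratowski subgraph. Every planar subgraph of $G_i$ therefore stays planar when $e_i$ is added. It follows that the union of planarizing sets of $G_1$ and $G_2$ is planarizing for $G$. Packings in $G_1$ and $G_2$ also combine, so $G$ packs. This proves the equivalence.

It remains to show that no member of $\mathcal F$ contains a subdivision of another. Deleting an edge from a sum leaves at most one nonplanar block. By the reduction in Case 1, that block reduces to $K_5$, $K_{3,3}$, or $K_{3,3}$ with an edge added within one side. Each of these has just one Kuratowski subgraph and so packs. Deleting an edge from $Q_2$ leaves a planar graph or a subdivision of a graph of type A. Deleting an edge from $K_2\vee C_5$ leaves a planar graph or a graph of type B. All these edge-deleted graphs pack and hence are $\mathcal F$-free.

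The other nine members have at most 14 edges, so they could contain only one another. The graphs $V_8$, $T$ and $K_{3,4}$ have the fewest edges, and $K_6-e$ has the fewest nodes. The 13-edge graphs $K'_{3,4}$ and $Q_1$ have only two nodes of degree four and no nonplanar cubic spanning subgraph. The seven-node graphs $K_5^a$, $K_5^d$ and $\overline{C_7}$ have connected complements, so they do not contain $K_{3,4}$. Finally, the two nodes of degree three in $\overline{C_7}-e$ are nonadjacent, whereas in $K_5^a$ and $K_5^d$ they are adjacent. ∎

### 5.3 Consequences

**Corollary 1** *It can be decided in polynomial time whether $P_{pl}(G)=P_K(G)$. When equality holds, a maximum weight planar subgraph can be found in polynomial time by planarity tests and minimum cut computations.*

**Proof:** Testing for a subdivision of a fixed graph takes polynomial time [14]. For the second assertion, follow the reductions of Section 5.2. For each 3-connected nonplanar graph reached, try all choices of the at most six special nodes in the definitions of the four types. Compute the sets listed in the proof of Theorem 4, and keep the lightest one that is planarizing. ∎

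Hicks considers the inequality
$$2x(U)+x(E\setminus U)\le 2|U|+|E\setminus U|-2,$$
where $E$ is the edge set of a nonplanar graph with a planarizing set of size at most two, and $U$ is its set of planarizing edges. If $U\ne E$, this can define a facet only if the graph on $E\setminus U$ formed by the minimal planarizing pairs has an odd cycle [10, Lemma 2].

**Corollary 2** *Let $G$ be $K_2\vee C_5$, or one of the nine sums that use $H_3$ or two copies of $H_2$. Then $P_{pl}(G)\ne P_K(G)$, but no subgraph of $G$ supports a facet of the above form other than a Kuratowski facet.*

**Proof:** By Theorem 2, only $G$ itself needs to be considered. We show that its minimal planarizing pairs form a bipartite graph.

The graph $K_2\vee C_5$ has two Kuratowski subgraphs that share only planarizing edges: use the two alternating choices of spokes at four nodes of the cycle. Every minimal planarizing pair has one edge in each.

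In the sums, the poles of $H_2$ and $H_3$ are joined by three edge-disjoint paths. Two edges in such a half are therefore never planarizing. If one half is $H_3$, every planarizing pair has exactly one edge in it. If both halves are $H_2$, the joining edges are planarizing, and every minimal pair has one edge in each half. ∎

## 6 Conclusions

The extended subdivisions account for four of the 26 minimal graphs on which the Kuratowski inequalities fail to describe the planar subgraph polytope. For graphs of maximum degree three they are nearly the whole answer. The only obstructions there are Hicks's two extended $K_{3,3}$ subdivisions and the graph formed by joining two copies of $K_{3,3}-e$ with two edges.

The characterization cannot be restated with excluded minors alone. Take the graph of type C with all edges in $S$ except $13$ and $23$, and with one tail $x_1x_2x_3$ whose nodes are all adjacent to $1$ and $2$. Node $3$ has degree three, so (∗) holds and the graph packs. Contracting $3x_1$ produces a graph that contains $K_5^a$.

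A natural next question is to find the graphs whose polytope is described once all facets of Hicks's form are added. By Corollary 2, ten members of $\mathcal F$ remain minimal obstructions for that problem. We do not know whether its full list is finite.

## References

[1] E. Balas and S. M. Ng. On the set covering polytope: I. All the facets with coefficients in {0,1,2}. *Mathematical Programming* 43 (1989).

[2] D. Bokal, B. Oporowski, R. B. Richter and G. Salazar. Characterizing 2-crossing-critical graphs. arXiv:1312.3712.

[3] M. Chimani, I. Hedtke and T. Wiedera. Exact algorithms for the maximum planar subgraph problem: new models and experiments. arXiv:1804.07143.

[4] M. Chimani and T. Wiedera. Cycles to the rescue! Novel constraints to compute maximum planar subgraphs fast. arXiv:1806.08283.

[5] G. Cornuéjols and B. Novick. Ideal 0,1 matrices. *Journal of Combinatorial Theory, Series B* 60 (1994).

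[6] É. Czabarka, A. Helm and G. Tóth. A quantitative Kuratowski theorem. arXiv:2611.19641.

[7] E. Gassner and M. Percan. Maximum planar subgraph on graphs not contractive to $K_5$ or $K_{3,3}$. Technical report, Universität zu Köln, 2006.

[8] B. S. Gubser. A characterization of almost-planar graphs. *Combinatorics, Probability and Computing* 5 (1996).

[9] B. Guenin. A characterization of weakly bipartite graphs. *Journal of Combinatorial Theory, Series B* 83 (2001).

[10] I. V. Hicks. New facets for the planar subgraph polytope. *Networks* 51 (2008).

[11] M. Jünger and P. Mutzel. Maximum planar subgraphs and nice embeddings: practical layout tools. *Algorithmica* 16 (1996).

[12] A. Lehman. On the width-length inequality. *Mathematical Programming* 17 (1979).

[13] J. Maharry and N. Robertson. The structure of graphs not topologically containing the Wagner graph. *Journal of Combinatorial Theory, Series B* 121 (2016).

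[14] N. Robertson and P. D. Seymour. Graph minors XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B* 63 (1995).

[15] P. D. Seymour. The matroids with the max-flow min-cut property. *Journal of Combinatorial Theory, Series B* 23 (1977).

[16] J. Širáň. Edges and Kuratowski subgraphs of non-planar graphs. *Mathematische Nachrichten* 113 (1983).
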